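# A dichotomy for Presburger quantifiers in one-variable modal logic K over finite expanding and decreasing domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of satisfiability for the one-variable fragment of first-order modal logic **K**, extended with any finite set of Presburger-definable cardinality quantifiers. Every world has a finite domain, and modalities follow an object only to worlds where it exists. Suppose that the quantifiers are all *regular* (definable by thresholds and congruences) or all *proportional* (definable by homogeneous inequalities and congruences). Then the problem is PSpace-complete over expanding domains and ExpTime-complete over decreasing domains. In every other case both problems are NExpTime-complete, and it is decidable which case applies. We also show that the two halves of ordinary binary counting behave differently. With "at most one" freely available, binary lower bounds give NExpTime-completeness over expanding domains but ExpTime-completeness over decreasing domains. Binary upper bounds give PSpace- and NExpTime-completeness, respectively.

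## 1 Introduction

In classical logic with one variable, arithmetic comes at no cost. Finite satisfiability remains NP-complete when arbitrary Presburger constraints on cardinalities are allowed [3, 11].

In modal logic the cost of counting depends on how the domains vary. Over constant domains, one-variable first-order **K** is NExpTime-complete without counting [14], and Hampson [10] showed that it remains so with the quantifiers $\exists_{\le c}$, written in binary. Over expanding domains he found a gap: any finite set of these quantifiers gives a PSpace-complete logic, whereas all of them together give a NExpTime-complete one. The reason is that a short formula can prescribe an exponentially large cardinality, and an expanding domain of prescribed size is frozen. The same argument gives NExpTime-hardness over decreasing domains.

This suggests that large numerals are responsible for the jump. But there are many ways to count without them:

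- *"Possibly, more sensors are faulty than working"*: $\Diamond\,\mathsf{More}\,x(\mathsf{Faulty}(x),\mathsf{Working}(x))$;
- *"Necessarily, there is at most one leader"*: $\Box\,\exists_{\le1}x\,\mathsf{Leader}(x)$;
- *"An even number of messages may be lost"*: $\mathsf{Even}\,x\,\Diamond\mathsf{Lost}(x)$.

We therefore ask: **for which finite sets of counting quantifiers do expanding and decreasing domains keep their computational advantage over constant domains?** We answer this for all Presburger-definable quantifiers, over finite domains.

Call a quantifier *regular* if it is definable by thresholds and congruences, and *proportional* if it is definable by homogeneous linear inequalities and congruences. A set of quantifiers is *pure* if its members are all regular or all proportional. Otherwise it is *mixed*.

**Theorem 1.1.** *Let $\mathcal Q$ be a finite set of Presburger quantifiers. Consider satisfiability for one-variable first-order **K** with $\exists$ and $\mathcal Q$, under the finite-domain semantics of Section 2.2.*

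1. *If $\mathcal Q$ is pure, the problem is PSpace-complete over expanding domains and ExpTime-complete over decreasing domains.*
2. *If $\mathcal Q$ is mixed, both problems are NExpTime-complete, already for modal depth one.*

*Given definitions of the members of $\mathcal Q$, it is decidable which case holds.*

Thus "more than" and "at most one" are each harmless, even together with parity, but their combination is as hard as binary counting. The single quantifier $y_1\ge y_2+1$ falls under case 1, while $y_1\ge y_2+2$ falls under case 2. The dividing line is not the poly-size domain property used in [10], since proportional quantifiers can force exponentially large domains by repeated doubling.

| Quantifiers | Constant | Expanding | Decreasing | Unrestricted |
|---|---|---|---|---|
| Finite pure set | NExpTime | PSpace | ExpTime | PSpace |
| Finite mixed set | NExpTime | NExpTime | NExpTime | PSpace |
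| All proportional, in binary | NExpTime | PSpace | ExpTime | PSpace |
| $\exists_{\le1}$ and binary lower bounds | NExpTime | NExpTime | ExpTime | PSpace |
| $\exists_{\le1}$ and binary upper bounds | NExpTime | PSpace | NExpTime | PSpace |

*Table 1: Satisfiability over finite domains. All entries are completeness results.*

Apart from [10], the closest work is that of Artale, Hampson, Kontchakov, Mazzullo and Wolter [2]. They obtain NExpTime bounds for monodic two-variable logic with threshold counting, and a PSpace bound for one-variable logic with non-rigid constants over expanding domains. Our multiset quasistates follow [10, 2]. Our use of sparse integer solutions follows [11, 3]. We know of no earlier classification in which the quantifiers themselves vary. The main new step is to show that *every* mixed set can prescribe an exponential cardinality.

### 1.1 Outline of paper

Section 2 defines the languages and shows that purity is decidable. Section 3 gives upper bounds for arbitrary Presburger quantifiers. Section 4 treats mixed sets, while Sections 5 and 6 treat pure sets over expanding and decreasing domains. Section 7 applies the methods to binary counting, and Section 8 lists some open problems.

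## 2 Preliminaries

### 2.1 First-order modal logics with Presburger quantifiers

A *quantifier* of arity $k$ is a set $Q\subseteq\mathbb N^k$, where $0\in\mathbb N$. We write $Q(y)$ for the truth value of $y\in Q$. We write $|y|$ for the sum of the entries of a vector $y\in\mathbb N^k$, and $e_i$ for the $i$th unit vector. We identify $\exists$ with $\{y:y\ge1\}$. The language $\mathcal L(\mathcal Q)$ is given by
$$\varphi::=P(x)\mid\neg\varphi\mid(\varphi_1\wedge\varphi_2)\mid\Diamond\varphi\mid Qx(\varphi_1,\dots,\varphi_k),\qquad Q\in\mathcal Q\cup\{\exists\}.$$
The other connectives, $\Box$ and $\forall$ are the usual abbreviations. The length of $\varphi$ is denoted by $\|\varphi\|$.

**Definition 2.1.** A quantifier is *Presburger* if it is defined by a Boolean combination of congruences $y_i\equiv c\pmod d$ and inequalities $\alpha\cdot y\ge c$ with integer coefficients. It is *regular* if the inequalities can all be taken of the form $y_i\ge c$. It is *proportional* if they can all be taken of the form $\alpha\cdot y\ge0$.

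The Presburger quantifiers are the sets definable in $(\mathbb N,+)$. Equivalently, they are the finite unions of sets $z+\mathbb Ng_1+\dots+\mathbb Ng_s$ with $z,g_j\in\mathbb N^k$ [8]. Regular quantifiers are familiar from the theory of semantic automata [4, 15]. Note that $\exists$ is both regular and proportional.

We also use three languages in which each quantifier is written out as its definition:

- $\mathcal L_{\rm pres}$ allows all Presburger definitions, with numbers in binary;
- $\mathcal L_{\rm prop}$ allows proportional definitions, with numbers in binary;
- $\mathcal L_{\rm reg}$ allows regular definitions, with congruences in binary and thresholds in unary.

Given a definition of $Q$, let $p$ be the least common multiple of its moduli ($p=1$ if there are none). Let $\Lambda$ be the set of its coefficient vectors $\alpha$, and let $B\ge1$ bound the absolute values of the constants in its inequalities. If $s\ge0$ is a multiple of $p$, then
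$$Q(y)\ne Q(y+se_i)\ \Longrightarrow\ |\alpha\cdot y|\le B+|\alpha_i|s\ \text{ for some }\alpha\in\Lambda\text{ with }\alpha_i\ne0,\tag{1}$$
because some inequality must change its truth value. Put
$$\partial_iQ=\{y:Q(y)\ne Q(y+pe_i)\}.$$

**Lemma 2.2.** *Let $Q$ be a Presburger quantifier.*

1. *$Q$ is proportional iff $Q(y)=Q((p+1)y)$ for all $y$.*
2. *$Q$ is regular iff, for each $i$, the $i$th coordinate is bounded on $\partial_iQ$.*

*Proof.* (1) Let $K>B$ and $K\equiv1\pmod p$. The inequality $\alpha\cdot Ky\ge c$ is equivalent to $\alpha\cdot y>0$ if $c>0$, and to $\alpha\cdot y\ge0$ otherwise. So if $Q(y)=Q(Ky)$ for all $y$, then $Q$ has a proportional definition whose moduli divide $p$.

If $Q$ is invariant under multiplication by $p+1$, take $K$ to be a large power of $p+1$. Conversely, suppose $Q$ has a proportional definition whose moduli divide $p'$. Take a large $K\equiv1\pmod{pp'}$. The resulting definition is invariant under multiplication by $p+1$.

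(2) If $y_i<C$ on each $\partial_iQ$, then $Q(y)$ depends only on the numbers $\min(y_i,C)$ and $y_i\bmod p$. Hence $Q$ is regular.

Conversely, take a regular definition with thresholds at most $C$ and moduli dividing $p'$, and let $y_i\ge C$. Adding $jpp'e_i$ changes neither $Q(y)$ nor $Q(y+pe_i)$. For large $j$, the two resulting values agree by (1). So $y\notin\partial_iQ$. ∎

Both conditions are sentences of Presburger arithmetic, so purity is decidable. For regularity, decidability goes back to Ginsburg and Spanier [9].

### 2.2 Semantics

A *model* consists of a Kripke frame $(W,R)$, a **finite** non-empty domain $\mathfrak d(w)$ for each world $w$, and an extension $P^w\subseteq\mathfrak d(w)$ for each predicate. For $a\in\mathfrak d(w)$, we define $w\models^a\varphi$ by the usual Boolean clauses and
$$\begin{aligned}
w\models^aP(x)&\iff a\in P^w,\\
w\models^a\Diamond\psi&\iff v\models^a\psi\text{ for some }v\text{ with }wRv\text{ and }a\in\mathfrak d(v),\\
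w\models^aQx(\psi_1,\dots,\psi_k)&\iff(\#_w\psi_1,\dots,\#_w\psi_k)\in Q,
\end{aligned}$$
where $\#_w\psi=|\{b\in\mathfrak d(w):w\models^b\psi\}|$.

The domains are *expanding* if $wRv$ implies $\mathfrak d(w)\subseteq\mathfrak d(v)$, and *decreasing* if it implies $\mathfrak d(w)\supseteq\mathfrak d(v)$. They are *constant* if they all coincide, and *unrestricted* if no condition is imposed.

The proviso $a\in\mathfrak d(v)$ is vacuous over constant and expanding domains. Over decreasing domains it gives the product reading of [10, Section 7]. Without it, $\forall x\Box P(x)$ would already prevent a domain from shrinking.

We use three known lower bounds for $\mathcal L(\emptyset)$, all of which hold with finite domains.

- Over each class of models it is PSpace-hard [13]. One object suffices.
- Over constant domains it is NExpTime-hard [14]. This also follows from Lemma 4.7 below.
- Over decreasing domains it is ExpTime-hard [10, Theorem 6.1]. The objects in that reduction are the worlds of a model of **K** with the universal modality, a logic with the finite model property.

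## 3 Logics with arbitrary Presburger quantifiers

**Theorem 3.1.** *Satisfiability for $\mathcal L_{\rm pres}$ is in NExpTime over constant, expanding and decreasing domains, and in PSpace over unrestricted domains.*

Fix a formula $\varphi$. Let $\Sigma$ be its set of subformulas, $n=|\Sigma|$, and $m$ its modal depth. Outside Section 4, $p$ now denotes the least common multiple of the moduli in $\varphi$. It has polynomially many bits.

**Definition 3.2 (Types and quasistates).** A *type* is a Boolean-saturated subset of $\Sigma$. For a finite multiset $\mu$ of types, let $\operatorname{supp}\mu$ be its underlying set, $|\mu|$ its size, and $\#_\mu\psi=\sum_{t\ni\psi}\mu(t)$.

A *quasistate* is a non-empty finite multiset $\mu$ such that, for each $t\in\operatorname{supp}\mu$ and each quantified subformula,
$$Qx(\psi_1,\dots,\psi_k)\in t\iff(\#_\mu\psi_1,\dots,\#_\mu\psi_k)\in Q.$$
A *demand* of a type $t$ is a pair $(t,\psi)$ with $\Diamond\psi\in t$. The demands of a multiset are those of its types.

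**Definition 3.3 (Links).** Write $t\lhd t'$ if $\psi\in t'$ implies $\Diamond\psi\in t$ for all $\Diamond\psi\in\Sigma$. A *link* $f$ is a finite multiset of pairs $(t,t')$ with $t\lhd t'$. Its multisets of first and second components are $f^-$ and $f^+$. It *serves* $(t,\psi)$ if it contains a pair $(t,t')$ with $\psi\in t'$.

A link goes *from $\mu$ to $\nu$* if $f^-\le\mu$ and $f^+\le\nu$. We further require $f^-=\mu$ over expanding domains, $f^+=\nu$ over decreasing domains, and both over constant domains.

For $h\ge0$, a multiset $\mu$ is *$h$-good* if it is a quasistate and each of its demands is served by a link from $\mu$ to an $(h-1)$-good multiset. Nothing is $(-1)$-good.

**Lemma 3.4.** *For each class of models, $\mu$ is $h$-good iff it is the multiset of types realised at the root of a tree model of depth at most $h$. Hence $\varphi$ is satisfiable iff it belongs to a type of an $m$-good multiset.*

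*Proof.* We use induction on $h$, writing $\mathrm{tp}_w(a)$ for the type of $a$ at $w$.

In a tree model with root $w$, each successor $v$ yields the link consisting of the pairs $(\mathrm{tp}_w(a),\mathrm{tp}_v(a))$ for $a\in\mathfrak d(w)\cap\mathfrak d(v)$. These links serve all demands at $w$.

Conversely, let $\mu$ be $h$-good. Create a root with $\mu(t)$ objects labelled $t$, and interpret the predicates according to the labels. For each object $a$ with label $t$ and each demand $(t,\psi)$, take a serving link $f$ and attach a fresh model for its target. Identify objects at the two roots as prescribed by $f$, matching $a$ with an object that satisfies $\psi$.

The conditions on $f^-$ and $f^+$ give the required inclusions between domains. By induction on subformulas, each object at the new root realises its label. In the modal case, one direction follows from the serving links and the other from the definition of $\lhd$.

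The last assertion follows by unravelling a model and cutting it at depth $m$. ∎

**Lemma 3.5.** *Suppose that, for every satisfiable formula of some fragment, the condition of Lemma 3.4 can be witnessed using only quasistates with polynomial-size descriptions, multiplicities being written in binary. Then satisfiability for that fragment is in PSpace.*

*Proof.* Links between such quasistates also have polynomial-size descriptions. Guess the first quasistate. Then, for at most $m$ rounds, choose a demand universally and guess a serving link and its target. This takes alternating polynomial time, which is PSpace [6]. ∎

The *cell* of a multiset $\mu$ records the residues $\#_\mu\psi\bmod p$, for $\psi\in\Sigma$, and the truth values of the following inequalities.

- For $\mathcal L_{\rm pres}$ and $\mathcal L_{\rm prop}$, take the inequalities of each quantified subformula, applied to the counts of its arguments.
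- For $\mathcal L_{\rm reg}$, take $\#_\mu\psi\ge c$ for all $\psi\in\Sigma$ and $0\le c\le C$, where $C\ge0$ is least such that no threshold in $\varphi$ exceeds it.

A cell has a polynomial-size description and determines which quantified subformulas are true. A type *agrees* with the cell if these are exactly the quantified subformulas it contains.

**Lemma 3.6.** *Let $\rho$ be a finite multiset of types, $(t_a)_{a\in X}$ a finite family of types, and $A\subseteq X$. There are weights $\omega:X\to\mathbb N$, positive on $A$, such that:*

1. *$\rho+\sum_a\omega(a)t_a$ has the same cell as $\rho+\sum_at_a$;*
2. *at most $|A|+2n\log_2(4n)$ weights are non-zero;*
3. *each weight has a number of bits polynomial in $\|\varphi\|+|A|+|\rho|$.*

*Proof.* By Eisenbrand and Shmonin [7], a non-negative integer combination of vectors in $\{0,1\}^n$ is such a combination of at most $2n\log_2(4n)$ of them. So there is a set $A'\subseteq X\setminus A$ of at most this size which, suitably weighted, gives the same counts as $X\setminus A$.

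The requirements on weights supported by $A\cup A'$ therefore form a solvable integer linear program, with one extra unknown for each congruence. Its size is polynomial in $\|\varphi\|+|A|+|\rho|$. A solvable integer linear program has a solution of polynomial bit-length [16]. ∎

*Proof of Theorem 3.1.* Guess a tree of depth at most $m$. Each node carries a cell and a non-empty set of types agreeing with it, and has one child for each of its at most $n2^n$ demands. Require that $\varphi$ belong to a type at the root.

It remains to find multisets with these supports and cells, together with serving links along the edges. This is an integer linear program of exponential size, and integer programming is in NP [16].

Over unrestricted domains, a serving link can be reduced to a single pair. Hence a quasistate is $h$-good whenever its support is contained in that of an $h$-good multiset. Apply Lemma 3.6 with $\rho=0$ and $|A|=1$. It replaces any $h$-good multiset by one with a polynomial-size description that retains any one specified type. Lemma 3.5 now applies. ∎

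## 4 Logics with mixed quantifiers over expanding or decreasing domains

**Theorem 4.1.** *If $\mathcal Q$ is a finite mixed set of Presburger quantifiers, then satisfiability for $\mathcal L(\mathcal Q)$ is NExpTime-complete over both expanding and decreasing domains. Hardness holds for modal depth one.*

We first extract "exactly one" from any non-proportional quantifier. With its help, we extract enough of "equally many" from any non-regular quantifier to double a cardinality repeatedly.

**Definition 4.2.** A *system* is a Boolean combination of conditions $Q(s_1,\dots,s_k)$, with $Q\in\mathcal Q\cup\{\exists\}$. Each $s_j$ is a possibly empty sum of *distinct* variables ranging over $\mathbb N$. A relation is *expressible* if it is a projection of the solution set of a system.

The restriction to distinct variables lets us translate systems into modality-free sentences. Represent the variables by predicates, assert that these are pairwise disjoint, and replace sums by disjunctions.

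Expressible relations are Presburger-definable and are closed under conjunction and projection. We may also substitute sums for their arguments, provided that no variable is used twice in the substitution.

For $g\in\mathbb N^k$ and a tuple $X$ of length $|g|$, cut $X$ into consecutive blocks of lengths $g_1,\dots,g_k$. Let $g[X]$ be the vector of block sums. Then $g[(d,\dots,d)]=dg$. In the linear form $\alpha\cdot g[X]$, each entry of block $i$ has coefficient $\alpha_i$.

**Lemma 4.3.** *Consider $e$ linear equations in $X_1,\dots,X_r$, each with a non-zero coefficient. From any $r+e$ distinct integers one can choose distinct values for $X_1,\dots,X_r$ that satisfy none of the equations.*

*Proof.* Choose the values in order. At step $j$, avoid the earlier values. Also avoid the value that would solve any equation whose last non-zero coefficient is that of $X_j$. At most $r-1+e$ values are excluded. ∎

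**Lemma 4.4.** *If $\mathcal Q$ contains a non-proportional quantifier $Q$, then $\{1\}$ is expressible.*

*Proof.* Take $p,\Lambda,B$ from a definition of $Q$. By Lemma 2.2 there is a $g$ with $Q(g)\ne Q((p+1)g)$. Put $r=|g|\ge1$. We can pass from $g$ to $(p+1)g$ by steps $pe_i$ with $g_i\ge1$. So there are $i$ and $z\in\partial_iQ$ with $z_i\ge1$.

Let $\Delta_N$ be the system in $u_0,\dots,u_N$ saying that all variables are positive and that
$$Q\Big(\sum_{j\in S_1}u_j,\dots,\sum_{j\in S_k}u_j\Big)=Q(|S_1|,\dots,|S_k|)\qquad\text{for all }S_1,\dots,S_k\subseteq\{0,\dots,N\}.$$
The all-ones assignment is a solution. We show that, for large $N$, the variable $u_0$ is bounded on the solution set.

**Step 1)** *There is an $L$, independent of $N$, such that fewer than $L$ variables exceed $B$ in any solution.*

Call $y\in\mathbb N^k$ *clear* if, for each $\alpha\in\Lambda$, either $\alpha\cdot y=0$ or $|\alpha\cdot y|>B$. The *colour* of $y$ consists of its residues modulo $p$ and the signs ($-$, $0$ or $+$) of the numbers $\alpha\cdot y$. There are finitely many colours, and on clear vectors the colour determines $Q$. The sum of $p+1$ clear vectors of one colour is clear and has that colour.

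Consider the equations $\alpha\cdot g[X]=\delta$, for $\alpha\in\Lambda$ and integers $\delta$ with $0<|\delta|\le B$. Discard those whose left side is identically zero, as they have no solutions. Let $e$ be the number that remain.

Any $r(r+e)$ variables with values above $B$ include an $r$-tuple $X$ of distinct variables for which $g[X]$ is clear. Indeed, if they take at least $r+e$ values, use Lemma 4.3. Otherwise $r$ of them share a value $d>B$, and $dg$ is clear.

So if sufficiently many variables exceed $B$, there are disjoint tuples $X^0,\dots,X^p$ whose vectors $g[X^j]$ are clear and have the same colour. Then $\Delta_N$ gives
$$Q(g)=Q(g[X^0])=Q\Big(\sum_{j=0}^pg[X^j]\Big)=Q((p+1)g),$$
a contradiction.

**Step 2)** Fix $N=L+B(|z|+p)$. In any solution, at least $|z|+p$ of the variables $u_1,\dots,u_N$ share a value $d\le B$. Form a tuple $X$ from $|z|-1$ of them together with $u_0$, placing $u_0$ in block $i$. Then
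$$y:=z[X]=dz+(u_0-d)e_i.$$
Adding $p$ further variables of value $d$ to block $i$ gives $y+pd\,e_i$. By $\Delta_N$,
$$Q(y)=Q(z)\ne Q(z+pe_i)=Q(y+pd\,e_i).$$
By (1), some $\alpha\in\Lambda$ with $\alpha_i\ne0$ satisfies
$$|d(\alpha\cdot z)+\alpha_i(u_0-d)|\le B+|\alpha_i|pd.$$
Since $d\le B$, this bounds $u_0$ independently of the solution.

The projection $F$ of $\Delta_N$ onto $u_0$ is therefore finite, and it contains $1$. Let $c=\max F$. The conditions $v_1+\dots+v_c\in F$ and $v_1,\dots,v_c>0$ hold exactly when every $v_j$ is $1$. ∎

Once $\{1\}$ is expressible, sums may contain constants. Each occurrence of a constant is replaced by a sum of fresh variables constrained to equal $1$.

**Lemma 4.5.** *Suppose that $\{1\}$ is expressible and that $\mathcal Q$ contains a non-regular quantifier $Q$. Then there are $q\ge1$ and an expressible relation $\mathrm{Eq}$ with*
$$\{(qs,qs):s\in\mathbb N\}\subseteq\mathrm{Eq}\subseteq\{(u,u):u\in\mathbb N\}.$$

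*Proof.* Take $p,\Lambda,B$ from a definition of this $Q$. By Lemma 2.2, some $\partial_iQ$ has unbounded $i$th coordinate. Being Presburger-definable, it contains a ray $z+\mathbb Ng$ with $g_i\ge1$.

By (1), there is a finite set $Z$ of pairs $(\alpha,\delta)$, each with $\alpha_i\ne0$, such that
$$z+y\in\partial_iQ\ \Longrightarrow\ \alpha\cdot y=\delta\text{ for some }(\alpha,\delta)\in Z.\tag{2}$$
Put $r=|g|$, $M=|Z|+1$ and $N=Mr(r+|Z|)$.

**Step 1)** *Equality up to a bounded error.* Impose on $u_0,\dots,u_N$ the conditions
$$z+(jg)[X]\in\partial_iQ\qquad\text{for }1\le j\le M\text{ and all tuples }X\text{ of }jr\text{ distinct variables}.\tag{3}$$
These are expressible using constants. Every assignment giving all the variables the same value satisfies them.

Now take any solution. Each equation $\alpha\cdot g[X]=\delta$ from $Z$ has a non-zero coefficient, since $\alpha_i\ne0$ and $g_i\ge1$. By (2), Lemma 4.3 and the case $j=1$ of (3), the variables take fewer than $r+|Z|$ values. Hence $Mr$ of them share a value $d$.

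Suppose another variable has value $u\ne d$. For each $j\le M$, place it in block $i$ of a tuple whose other $jr-1$ entries have value $d$. By (2) and (3), some $(\alpha,\delta)\in Z$ satisfies
$$jd(\alpha\cdot g)+\alpha_i(u-d)=\delta.$$
Two values of $j$ yield the same pair. For that pair $d(\alpha\cdot g)=0$, and so $|u-d|\le|\delta|$.

Thus the projection $G$ of (3) onto $(u_0,u_1)$ contains the diagonal, and $|u-v|$ is bounded for $(u,v)\in G$.

**Step 2)** *Removing the error.* For $\delta\ge0$ let $V_\delta=\{v:(v+\delta,v)\in G\}$. These sets are Presburger-definable, only finitely many are non-empty, and $V_0=\mathbb N$.

Let $\delta$ be greatest such that $V_\delta$ is infinite. Choose $c$ and $q\ge1$ such that $c+q\mathbb N\subseteq V_\delta$ and $c$ exceeds every member of every $V_{\delta'}$ with $\delta'>\delta$. Define
$$\mathrm{Le}(u,v)\iff G(u+c+\delta,\ v+c).$$
Then $\mathrm{Le}(qs,qs)$ holds for all $s$. If $\mathrm{Le}(u,v)$ held with $u>v$, then $v+c$ would belong to $V_{\delta+u-v}$, contrary to the choice of $c$. So we may take $\mathrm{Eq}(u,v)$ to be $\mathrm{Le}(u,v)\wedge\mathrm{Le}(v,u)$. ∎

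**Corollary 4.6.** *Let $\mathcal Q$ be mixed. There is a $q\ge1$ for which one can construct, in time polynomial in $\ell$, a satisfiable modality-free sentence $\sigma_\ell\in\mathcal L(\mathcal Q)$ that forces a predicate $E$ to have exactly $q4^\ell$ members.*

*Proof.* Both lemmas apply. Take the conditions $u_0=q$ and $\mathrm{Eq}(u_j,\ u_0+\dots+u_{j-1})$ for $1\le j\le2\ell$. Their unique solution has $u_j=q2^{j-1}$ for $j\ge1$. Translate the underlying system into a sentence, and declare $E$ to be the union of the predicates representing $u_0,\dots,u_{2\ell}$. ∎

We now combine Hampson's freezing argument with a tiling encoding in the style of Marx [14]. An instance of the tiling problem consists of a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, and tiles $\theta_0,\dots,\theta_{\ell-1}$. It asks for a tiling of the $2^\ell\times2^\ell$ torus that respects $H$ horizontally and $V$ vertically, with $\theta_j$ at position $(j,0)$. This problem is NExpTime-complete [5, Section 6.1].

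Use $2\ell$ predicates to give each object a position, and one predicate for each tile. Call these the *label predicates*. For each label predicate $P$, take a fresh predicate $P'$. The truth values of the sentences $\exists xP'(x)$ give each world a label of its own, which we call its *register*.

The following properties are polynomial-size Boolean combinations of the formulas $P(x)$ and $\exists xP'(x)$.

- $\mathsf{legal}(x)$: the object has exactly one tile, which is $\theta_j$ if its position is $(j,0)$ with $j<\ell$.
- $\mathsf{copy}(x)$: its label equals the register.
- $\mathsf{here}(x)$, $\mathsf{right}(x)$, $\mathsf{up}(x)$: its position is equal to, immediately right of, or immediately above the register's position.
- $\mathsf{fits}(x)$: in these three cases, respectively, the register's tile and the object's tile are equal, related by $H$, or related by $V$.

Let $\beta\in\mathcal L(\emptyset)$ be the conjunction of
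$$\exists xE(x)\wedge\forall x\big(E(x)\to\mathsf{legal}(x)\wedge\Diamond\mathsf{copy}(x)\big),\tag{4}$$
$$\forall x\big((P(x)\to\Box P(x))\wedge(\neg P(x)\to\Box\neg P(x))\big)\quad\text{for }P=E\text{ and each label predicate},\tag{5}$$
$$\forall x\Box\,\forall x\big(E(x)\to\mathsf{fits}(x)\big),\tag{6}$$
$$\forall x\Box\big(\exists x(E(x)\wedge\mathsf{right}(x))\wedge\exists x(E(x)\wedge\mathsf{up}(x))\big).\tag{7}$$

**Lemma 4.7.**

1. *Suppose $\beta$ holds at $w$, and $E^w\subseteq E^v$ for all successors $v$. Then members of $E^w$ at equal positions have equal tiles, and those at neighbouring positions have matching tiles.*
2. *Suppose $\beta$ holds at $w$, and $E^v\subseteq E^w$ for all successors $v$. Then each member of $E^w$ has right and upper neighbours in $E^w$ with matching tiles. In particular, $E^w$ occupies every position.*
3. *Suppose a tiling exists, and let $A\subseteq D$ be finite sets with $|A|\ge4^\ell$. Then $\beta$ has a model with constant domain $D$ in which $E$ always denotes $A$, labels are the same at all worlds, and $A$ occupies every position.*

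*Proof.* Let $a\in E^w$. By (4) and (5), some successor $v$ contains $a$ and has the label of $a$ in its register. By (5), all objects shared by $w$ and $v$ keep their labels. Part 1 follows by applying (6) at $v$. Part 2 follows by applying (7) and then (6) at $v$, and from $E^w\ne\emptyset$.

For part 3, map $A$ onto the torus and label its members according to the tiling. Give the root one successor for each position, with that position and its tile in the register. ∎

By (5), the inclusion in part 1 is automatic over expanding domains. The inclusion in part 2 is automatic over decreasing domains.

*Proof of Theorem 4.1.* The upper bound is Theorem 3.1. For hardness, consider
$$\beta\wedge\sigma_\ell\wedge\forall x\Box\sigma_\ell,$$
where $\beta$ and $\sigma_\ell$ share only the predicate $E$.

If a tiling exists, take a finite model of $\sigma_\ell$, use it at every world, and apply Lemma 4.7(3).

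Conversely, suppose the formula holds at $w$ in an expanding or decreasing model. Every successor $v$ shares an object with $w$, so $|E^v|=|E^w|=q4^\ell$. One of these sets contains the other, so they are equal. Parts 1 and 2 of Lemma 4.7 together yield a tiling. ∎

## 5 Logics with pure quantifiers over expanding domains

**Theorem 5.1.** *Over expanding domains, satisfiability is PSpace-complete for $\mathcal L_{\rm prop}$, and for $\mathcal L(\mathcal Q)$ whenever $\mathcal Q$ is finite and pure.*

We extend the selection argument of [10, Lemma 5.1] by giving weights to the selected objects.

*Proof.* Take an expanding tree model of depth at most $m$ in which an object $a_0$ satisfies $\varphi$ at the root. We construct weights $\omega_w:\mathfrak d(w)\to\mathbb N$ such that:

- **(w1)** $a_0$ has positive weight at the root;
- **(w2)** $\omega_w(a)\le\omega_v(a)$ whenever $wRv$ and $a\in\mathfrak d(w)$;
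- **(w3)** $\sum_a\omega_w(a)\,\mathrm{tp}_w(a)$ has the same cell as $\sum_a\mathrm{tp}_w(a)$.

Given such weights, replace $\mathfrak d(w)$ by $\{(a,j):a\in\mathfrak d(w),\ 0\le j<\omega_w(a)\}$, and let $(a,j)$ inherit the predicates of $a$. The new domains are non-empty and expanding.

By induction on subformulas, $(a,j)$ has type $\mathrm{tp}_w(a)$ at $w$. The modal case holds because both $a$ and $(a,j)$ exist at every successor. The quantifier case holds by (w3). By Lemma 3.5, it therefore suffices to find weights with polynomial support and polynomial bit-length.

We work from the root downwards. At $w$, let $A$ be the support of the parent's weights and $K$ their maximum. At the root, take $A=\{a_0\}$ and $K=1$.

*Proportional quantifiers.* Apply Lemma 3.6 with $\rho=0$ and $X=\mathfrak d(w)$, and multiply the resulting weights by $1+pK$. This preserves residues and the truth values of homogeneous inequalities, so (w3) holds. Every member of $A$ receives weight at least $K$, which gives (w1) and (w2).

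Each level adds at most $2n\log_2(4n)$ objects to the support. Consequently each level adds only polynomially many bits to the weights.

*A fixed finite set of regular quantifiers.* Here $p$ and $C$ are bounded by constants, and we use only weights $0$ and $1$. Extend $A$ to a set $A'$ by including $\min(\#_w\psi,C)$ objects satisfying each $\psi\in\Sigma$.

Regard types as vectors in $(\mathbb Z/p\mathbb Z)^n$. Choose a smallest $A''\subseteq\mathfrak d(w)\setminus A'$ whose types have the same sum as those of $\mathfrak d(w)\setminus A'$. Give weight $1$ exactly to $A'\cup A''$. This preserves all residues and all counts up to $C$, so (w1)–(w3) hold.

By minimality, no non-empty subset of $A''$ has sum zero. In a finite abelian group $G$ of exponent $p$, a sequence with no non-empty zero-sum subsequence has length less than $p(1+\ln(|G|/p))$. This bound is due to van Emde Boas and Kruyswijk; see [1, Theorem 1.1]. So each level adds at most $nC+p(1+n\ln p)$ objects. ∎

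## 6 Logics with pure quantifiers over decreasing domains

**Theorem 6.1.** *Over decreasing domains, satisfiability is ExpTime-complete for $\mathcal L_{\rm prop}$, for $\mathcal L_{\rm reg}$, and for $\mathcal L(\mathcal Q)$ whenever $\mathcal Q$ is finite and pure.*

The language $\mathcal L_{\rm reg}$ extends the bounded and unary fragments of [10] with binary congruences, which we shall need in Section 7.

The algorithm is a recursive form of Pratt's type elimination [17]; compare [12] for elimination with arithmetic constraints. A world must supply all the objects that its successors need. We keep exact track of polynomially many objects, and show that the supply of the others can be made arbitrarily large.

For $\mathcal L_{\rm reg}$, call a type *scarce* for a cell $\kappa$ if it contains some $\psi$ whose count, according to $\kappa$, is less than $C$. For $\mathcal L_{\rm prop}$, no type is scarce, and we put $C=0$. In either case, a multiset with cell $\kappa$ has at most $nC$ members of scarce type.

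**Definition 6.2.** A *task* $(\kappa,\rho,T)$ consists of a cell $\kappa$, a finite multiset $\rho$ of types, and a set $T$ of non-scarce types. All types in $\rho$ and $T$ must agree with $\kappa$. For $\mathcal L_{\rm prop}$ we require $\rho=0$.

A *filling* is a finite multiset $\mu$ with $\operatorname{supp}\mu\subseteq T$ such that $\rho+\mu$ is non-empty and has cell $\kappa$. It is an *$h$-filling* if $\rho+\mu$ is $h$-good.

Note that $\rho+\mu$ is a quasistate for every filling $\mu$.

**Lemma 6.3.** *If $\mu$ and $\mu'$ are fillings of a task, then so is $\mu+p\mu'$.*

*Proof.* Adding $p\mu'$ preserves residues. For $\mathcal L_{\rm reg}$, it increases only counts that are already at least $C$. For $\mathcal L_{\rm prop}$, we have $\rho=0$, and each of the conditions $\alpha\cdot y\ge0$ and $\alpha\cdot y<0$ is closed under addition. ∎

Let $S$ be a set of types. A link $f$ is *drawn from* $(\rho,S)$ if $f^-(t)\le\rho(t)$ for every $t\notin S$. A demand is *$h$-met* by $(\rho,S)$ if it is served by such a link for which $f^+$ is $(h-1)$-good.

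The procedure $\mathsf{Solve}_h(\kappa,\rho,T)$ starts with $S=T$. It repeatedly deletes a type $t$ from $S$ if either

- **(e1)** no filling $\mu$ satisfies $t\in\operatorname{supp}\mu\subseteq S$, or
- **(e2)** some demand of $t$ is not $h$-met by $(\rho,S)$.

When no deletion is possible, it performs two final tests. Some filling must have support contained in $S$, and all demands of $\rho$ must be $h$-met by $(\rho,S)$. It returns $S$ if both tests succeed, and fails otherwise.

**Lemma 6.4.** *The procedure succeeds iff the task has an $h$-filling. The returned set is then the support of an $h$-filling, and it contains the support of every $h$-filling.*

*Proof.* Let $\mu$ be an $h$-filling. As long as $\operatorname{supp}\mu\subseteq S$, every demand of $\rho+\mu$ is $h$-met by $(\rho,S)$. So no type of $\mu$ is ever deleted, and the final tests succeed.

Conversely, suppose $S$ is returned. By the first final test, the failure of (e1), and Lemma 6.3, there are fillings with support exactly $S$ and with all multiplicities on $S$ as large as we please.

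For each demand of a type in $\operatorname{supp}\rho\cup S$, choose a link $f$ showing that it is $h$-met. There are finitely many of these links. So some filling $\mu$ with support $S$ satisfies $f^-\le\rho+\mu$ for all of them, and this $\mu$ is an $h$-filling. ∎

No demand is $0$-met. For $h\ge1$, the next lemma gives a recursive test.

**Lemma 6.5.** *Let $h\ge1$, with $\rho=0$ in the proportional case. A demand $(t,\psi)$ is $h$-met by $(\rho,S)$ iff there are a cell $\kappa'$ and a link $f_0$ drawn from $(\rho,S)$ such that:*

1. *$|f_0|\le|\rho|+nC$, and the types of $f_0^+$ agree with $\kappa'$;*
2. *$\mathsf{Solve}_{h-1}(\kappa',f_0^+,T')$ returns a set $S'$, where $T'$ consists of the types $t'$ that agree with $\kappa'$, are not scarce for it, and satisfy $s\lhd t'$ for some $s\in S$;*
3. *either $f_0$ serves $(t,\psi)$, or $t\in S$ and some $t'\in S'$ satisfies $t\lhd t'$ and $\psi\in t'$.*

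*Proof.* In the proportional case, condition 1 gives $f_0=0$. So the triple in condition 2 is always a task.

($\Rightarrow$) Let $f$ show that the demand is $h$-met, and let $\kappa'$ be the cell of $f^+$. Write $f=f_0+f_1$, where $f_0$ collects the pairs whose first component is outside $S$ or whose second component is scarce for $\kappa'$. There are at most $|\rho|+nC$ such pairs, so condition 1 holds.

The multiset $f_1^+$ is an $(h-1)$-filling of $(\kappa',f_0^+,T')$. By Lemma 6.4, the procedure returns some $S'\supseteq\operatorname{supp}f_1^+$. The pair serving $(t,\psi)$ lies in $f_0$ or in $f_1$, which gives condition 3.

($\Leftarrow$) Take an $(h-1)$-filling $\mu'$ with support $S'$. Pair each member of $\mu'$ with a $\lhd$-predecessor in $S$, choosing $t$ for $t'$ in the second case of condition 3. Add these pairs to $f_0$. The resulting link $f$ is drawn from $(\rho,S)$ and serves the demand, and $f^+=f_0^++\mu'$ is $(h-1)$-good. ∎

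*Proof of Theorem 6.1.* Run $\mathsf{Solve}_m(\kappa,\rho,T)$ on every task in which $|\rho|\le nC$ and $T$ consists of all non-scarce types agreeing with $\kappa$. Accept if some call returns a set $S$ such that $\varphi$ belongs to a type in $\operatorname{supp}\rho\cup S$. Every quasistate splits into its scarce part and a filling, so this is correct by Lemmas 3.4 and 6.4.

Throughout the recursion we have $|\rho|\le(m+1)nC$. By Lemma 3.6, with $A$ consisting of one occurrence of $t$, test (e1) need only examine fillings with polynomial-size descriptions. The first final test is automatic if $S\ne\emptyset$. Otherwise it asks whether the empty multiset is a filling.

Each call makes at most $2^n$ deletions, and each use of Lemma 6.5 enumerates exponentially many pairs $(\kappa',f_0)$. So each call performs $2^{\mathrm{poly}(\|\varphi\|)}$ steps and recursive calls. The recursion has depth at most $m$, and the total time is therefore $2^{\mathrm{poly}(\|\varphi\|)}$. Hardness was recalled in Section 2.2. ∎

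Theorem 1.1 now follows from Lemma 2.2 and Theorems 4.1, 5.1 and 6.1.

## 7 Applications to binary counting quantifiers

The freezing formula of [10] asserts both a large lower bound and a large upper bound. We now determine what each contributes.

Consider the language with the quantifiers $\exists_{\le c}$, written in binary, where $\exists x$ abbreviates $\neg\exists_{\le0}x$. An occurrence of a subformula is *positive* if it lies under an even number of operators $\neg$ and $\exists_{\le c}$, and *negative* otherwise.

Let $\mathcal L_{\ge}$ be the fragment in which every $\exists_{\le c}$ with $c\ge2$ occurs negatively. Let $\mathcal L_{\le}$ be the fragment in which every such quantifier occurs positively. Both fragments allow $\exists_{\le0}$ and $\exists_{\le1}$ without restriction.

**Theorem 7.1.**

1. *Satisfiability for $\mathcal L_{\ge}$ is NExpTime-complete over expanding domains and ExpTime-complete over decreasing domains.*
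2. *Satisfiability for $\mathcal L_{\le}$ is PSpace-complete over expanding domains and NExpTime-complete over decreasing domains.*

*Proof.* By Theorem 3.1 and the lower bounds of Section 2.2, four claims remain.

*$\mathcal L_{\ge}$ is NExpTime-hard over expanding domains.* Take
$$\beta\wedge\neg\exists_{\le4^\ell-1}x\,E(x)\wedge\forall x\Box\,\exists_{\le1}x\big(E(x)\wedge\mathsf{here}(x)\big).$$
If a tiling exists, Lemma 4.7(3) with $|A|=4^\ell$ gives a model.

Conversely, suppose the formula holds at $w$. The label of each member of $E^w$ appears in the register of some successor, where all of $E^w$ is still present. So the members of $E^w$ have distinct positions. There are at least $4^\ell$ of them, so they occupy the torus, and Lemma 4.7(1) gives a tiling.

*$\mathcal L_{\ge}$ is in ExpTime over decreasing domains.* Work from the inside out. Replace each occurrence of $\exists_{\le c}x\,\psi$ with $c\ge2$ by
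$$\neg\big(\exists xP(x)\wedge\mathsf D_{c+1}x\,P(x)\wedge\forall x(P(x)\to\psi)\big),$$
where $P$ is fresh and $\mathsf D_{c+1}$ says that the count is divisible by $c+1$. The replaced formula implies its replacement and occurs negatively. So the new whole formula implies the old one.

Conversely, at each world let $P$ consist of $c+1$ objects satisfying $\psi$ if there are that many, and let it be empty otherwise. This makes the replacement equivalent to the replaced formula. We obtain an equisatisfiable formula of $\mathcal L_{\rm reg}$ of polynomial size, and Theorem 6.1 applies.

*$\mathcal L_{\le}$ is in PSpace over expanding domains.* Take a tree model of depth at most $m$, and retain an object satisfying $\varphi$ at the root. At each world $w$, retain the objects retained at its parent, together with $\min(\#_w\psi,2)$ objects satisfying each $\psi\in\Sigma$.

By induction, on retained objects, true positive occurrences remain true and false negative occurrences remain false. For a positive $\exists_{\le c}x\,\psi$, the number of objects satisfying $\psi$ cannot increase. For a false negative one we have $c\le1$, and $c+1$ witnesses were retained. The other cases are immediate. The resulting domains have size at most $1+2n(m+1)$, so Lemma 3.5 applies.

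*$\mathcal L_{\le}$ is NExpTime-hard over decreasing domains.* Take $\beta\wedge\exists_{\le4^\ell}x\,E(x)$, using a cardinality bound as Tobies [18] does for description logics. If this holds at $w$, then by Lemma 4.7(2) each position is occupied by exactly one member of $E^w$, and neighbouring tiles match. The converse is Lemma 4.7(3). ∎

## 8 Discussion

For finite sets of Presburger quantifiers, expanding and decreasing domains have the same dividing line. Theorem 7.1 shows that this agreement does not extend to all languages with binary numerals. For $\mathcal L_{\ge}$, the usual order is even reversed: decreasing domains are easier than expanding ones, unless ExpTime equals NExpTime.

We have considered only finite domains. Quantifiers that also distinguish infinite cardinalities are not covered by Lemmas 4.4 and 4.5.

**Question 8.1.** Is there a similar dichotomy for quantifiers definable in $(\mathbb N\cup\{\aleph_0\},+)$, over countable domains?

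Our quantifiers may be applied to arbitrary tuples of formulas. One could instead require their arguments to partition the domain, as in the unrelativised majority quantifier $\mathsf{More}\,x(\psi,\neg\psi)$. All our upper bounds persist under this restriction, but the systems of Section 4 need not respect it.

**Question 8.2.** Which finite sets of Presburger quantifiers give NExpTime-hardness over expanding or decreasing domains when their arguments must partition the domain?
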